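# Starting Values Determine the Growth of the Conditional Likelihood Ratio in Overfitted Modal SARIMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional likelihood of a seasonal autoregressive moving-average model replaces the unobserved initial innovations by a constant. This is asymptotically harmless when the model is identified. We show that, when autoregressive and moving-average factors can cancel, it decides the growth rate of the likelihood ratio statistic. The true process is stationary and invertible, with correctly specified Skew-Normal, Skewed Laplace or finite-variance Skewed Student-$t$ innovations. The fitted orders $(p,q)\times(P,Q)_s$ are fixed, with $p+q<s$ in the seasonal case. The likelihood is maximized over the whole stationary and invertible region, with the distribution parameters in a compact box. The statistic is then bounded in probability, asymptotic to $2G\log\log n$, or asymptotic to $2A\log n$. The regime and the integers $G$ and $A$ are determined by the stable linear recurrences that the first few observations satisfy. For a $(1,1)\times(1,1)_{12}$ model fitted to white noise with mode zero, from zero initial innovations, the statistic diverges if $|w_{13}|<|w_1|$ and is bounded in probability if $|w_{13}|>|w_1|$. The results persist under cancellation to within $O(n^{-1/2})$ and include the Gaussian conditional likelihood.

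## 1 Introduction

Seasonal autoregressive integrated moving-average (SARIMA) models are often estimated by conditioning on the first observations and setting the corresponding innovations to zero (Box and Jenkins, 1976). The resulting error in the residuals decays geometrically, so its influence is expected to disappear in long series.

Galarza, Mercado Londoño and Lachos (2026) make this precise for their Modal SARIMA model, whose innovations are skewed and have mode zero. Their Propositions 3 and 4 show that the starting transient decays and, for the smooth members of their family, changes the score by a bounded amount. Both results assume that the autoregressive and moving-average polynomials have no common zero. Their simulations show that nearly cancelling factors amplify the transient. This raises the question of whether it remains asymptotically negligible up to cancellation, a situation met whenever an order search includes models that are too large in both polynomials.

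Cancellation has mainly been studied for Gaussian criteria. Hannan (1982) related the likelihood ratio for white noise against ARMA(1,1) to the supremum of a Gaussian process, which is unbounded as the common root approaches the unit circle. Limit laws for overparameterized models were obtained by Veres (1987), Andrews and Ploberger (1996) and Dacunha-Castelle and Gassiat (1999), and Andrews and Cheng (2012) treated near cancellation. In these analyses the criterion is, exactly or asymptotically, constant over the choice of the common factor. The conditional likelihood lacks this property. Initial values are also known to matter in small samples (Ansley and Newbold, 1980) and when the true moving average has a unit root (Davis and Song, 2011). Here the sample is large and the true process is invertible.

This paper determines the growth of the conditional likelihood ratio without bounding the fitted roots away from the unit circle. We obtain three results. First, matching lower and upper bounds show that the growth rate and its constant are functions of the first few observations. Second, the same observations decide whether the fitted model becomes asymptotically non-invertible. Third, both conclusions extend to nearly cancelling factors. The negligibility of the starting transient therefore cannot be made uniform up to cancellation.

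Section 2 recalls the innovation distributions and Section 3 defines the likelihood. Section 4 introduces the relevant property of the first observations, and Section 5 states the main results. Section 6 applies them to particular orders, and Section 7 concludes. All proofs are in Appendix A.

## 2 The SKD Family

The skewed distributions (SKD) used by Galarza et al. (2026) follow the two-piece construction of Fernández and Steel (1998). With mode zero, the density is

$$
f_\eta(y)=\frac{2}{\sigma_++\sigma_-}\begin{cases}g(y/\sigma_+),&y\ge0,\\ g(y/\sigma_-),&y<0,\end{cases}
\qquad \sigma_\pm=\frac{\sigma(1+\gamma^{\pm2})}{2}.
$$

The normal, Laplace and Student-$t_\nu$ kernels $g$ give the **Skew-Normal** (SN), **Skewed Laplace** (SL) and **Skewed Student-$t$** (St) members.

We fix one member. The parameter $\eta=(\sigma,\gamma)$, augmented with $\nu$ for St, ranges over a compact box in which $\sigma,\gamma>0$ and $\nu>2$. The box contains the true value $\eta_0$ and may be degenerate. In particular, SN with $\gamma$ fixed at one is the Gaussian model.

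## 3 The Overfitted Model and Its Conditional Likelihood

All lag polynomials are real and have the form $\prod_i(1-\zeta_iz)$. We call the $\zeta_i$ the *reciprocal roots*, and allow them to be zero. The polynomial is *stable* if all $|\zeta_i|<1$, and *semistable* if all $|\zeta_i|\le1$.

Let $w_t$ be the differenced series and $B$ the backshift operator. The fitted model is

$$
\alpha(B)w_t=c+\beta(B)\epsilon_t,\qquad \alpha(z)=\phi(z)\Phi(z^s),\quad \beta(z)=\theta(z)\Theta(z^s).
$$

Here $c\in\mathbb R$, and $\phi,\theta,\Phi,\Theta$ are arbitrary stable polynomials of degrees at most $p,q,P,Q$. We write $\vartheta=(c,\phi,\theta,\Phi,\Theta,\eta)$ and make two assumptions.

**(A1)** The series is the stationary solution of the model at a parameter $\vartheta_0$, with independent innovations of density $f=f_{\eta_0}$. The polynomials $\alpha_0$ and $\beta_0$ have no common zero, and $\phi_0,\theta_0,\Phi_0,\Theta_0$ have exact degrees $p_0,q_0,P_0,Q_0$.

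**(A2)** $p+q<s$. This is no restriction when $P=Q=0$, since $s$ is then arbitrary.

The numbers of redundant regular and seasonal pairs are

$$
k=\min(p-p_0,\,q-q_0),\qquad K=\min(P-P_0,\,Q-Q_0).
$$

If semistable factors satisfy $\alpha\beta_0=\alpha_0\beta$, then $\phi\theta_0/(\phi_0\theta)$ is a rational function of $z^s$ whose degree in $z$ is less than $s$. It therefore equals one, and coprimality gives

$$
\phi=\phi_0\pi,\quad\theta=\theta_0\pi,\quad\Phi=\Phi_0\Pi,\quad\Theta=\Theta_0\Pi,\qquad \deg\pi\le k,\quad\deg\Pi\le K. \tag{1}
$$

Fix an integer $t_0\ge p+Ps$ and a starting value $a\in\mathbb R$, usually zero. Given $w_1,\dots,w_{t_0+n}$, the *conditional start* defines residuals by

$$
e_t=a\quad(t\le t_0),\qquad \beta(B)e_t=\alpha(B)w_t-c\quad(t>t_0).
$$

The log-likelihood and the likelihood ratio statistic are

$$
\ell_n(\vartheta)=\sum_{t=t_0+1}^{t_0+n}\log f_\eta(e_t),\qquad
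\Lambda_n=2\Big\{\sup_\vartheta\ell_n(\vartheta)-\ell_n(\vartheta_0)\Big\}.
$$

## 4 Admissible Starting Segments

The *starting segment* consists of the $k+Ks$ numbers

$$
\xi_t=\alpha_0(B)w_t-c_0-a\beta_0(1)=\beta_0(B)(\epsilon_t-a),\qquad t_0-k-Ks<t\le t_0.
$$

It depends on the data only through $w_1,\dots,w_{t_0}$. For white noise with mode zero and $a=0$, it is simply $\xi_t=w_t$.

**Definition 1 (Admissible pairs).** A pair $(j,J)$, with $0\le j\le k$ and $0\le J\le K$, is *admissible* if there are stable polynomials $\pi_1$ and $\Pi_1$, of degrees at most $k-j$ and $K-J$, such that

$$
\pi_1(B)\,\Pi_1(B^s)\,\xi_t=0,\qquad t_0-j-Js<t\le t_0. \tag{2}
$$

It is *weakly admissible* if this holds with semistable polynomials. The segment is *regular* if the two notions coincide. With maxima over admissible pairs, put

$$
G=\max(j+J),\qquad A=\max\big(\lfloor j/2\rfloor+\lfloor J/2\rfloor\big).
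$$

The pair $(0,0)$ is always admissible. When $K=0$, the number $k-G$ is the least order of a stable linear recurrence that generates the segment. Such recurrences are studied in partial realization theory (Byrnes and Lindquist, 1982).

**Proposition 1 (Distribution of the admissible pairs).** *Under (A1) and (A2):*

*(a) the starting segment is almost surely regular;*

*(b) almost surely, every admissible pair satisfies $j+Js\le(k-j)+(K-J)$;*

*(c) $\mathrm P(G=0)>0$;*

*(d) if $K=0$, then $G$ takes each of the values $0,1,\dots,\lfloor k/2\rfloor$ with positive probability.*

## 5 Growth of the Likelihood Ratio

**Proposition 2 (Three regimes).** *Assume (A1) and (A2). Condition on the values of $(w_t,\epsilon_t)$ for $t\le t_0$, and suppose that the starting segment is regular. As $n\to\infty$:*

*(a) if $G=0$, then $\Lambda_n=O_P(1)$;*

*(b) if $G\ge1$ and $A=0$, then $\Lambda_n/\log\log n\to2G$ in probability;*

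*(c) if $A\ge1$, then $\Lambda_n/\log n\to2A$ in probability.*

By Proposition 1(a), each conclusion also holds unconditionally on the corresponding event. Part (a) covers the model with the true orders. Hence $\ell_n(\vartheta_0)$ may be replaced by the maximum over that model, computed with the same $t_0$.

The three regimes arise as follows. Near the unit circle, a redundant real root offers about $\log n$ nearly independent ways to fit the noise, and a complex pair offers about $n$. A root at distance $1/L$ from the circle, however, prolongs the starting transient for about $L$ steps, which costs more likelihood than it gains. The cost is avoided when the *other* redundant roots can be chosen to absorb the transient. Condition (2) says that this can be done with $j$ regular and $J$ seasonal roots left over.

Let $\hat\vartheta_n$ be any estimator with $\ell_n(\hat\vartheta_n)\ge\sup\ell_n-1$. Let $\hat\rho_n$ be the largest modulus of a reciprocal root of its moving-average polynomial, or zero if there is none.

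**Proposition 3 (Invertibility of the fit).** *Under the conditions of Proposition 2, $(1-\hat\rho_n)^{-1}=O_P(1)$ if $G=0$, and $\hat\rho_n\to1$ in probability if $G\ge1$.*

Exact cancellation is not essential. Write $\bar\epsilon_t=\epsilon_t-\mathrm E\epsilon_t$, and let $\bar w$ be the mean of the process in (A1).

**Proposition 4 (Near cancellation).** *Keep $\vartheta_0$ and the fitted orders as in (A1) and (A2), but let the data be*

$$
w^{(n)}_t=\bar w+\frac{\beta_0(B)}{\alpha_0(B)}\Big(\bar\epsilon_t+\sum_{i\ge1}g_{n,i}\,\bar\epsilon_{t-i}\Big),\qquad n\sum_{i\ge1}g_{n,i}^2=O(1).
$$

*Then the unconditional forms of Propositions 2 and 3 hold, with $G$ and $A$ computed from $\xi_t=\alpha_0(B)w^{(n)}_t-c_0-a\beta_0(1)$.*

This covers a seasonal pair $(1+\Theta_1B^s)/(1-\Phi_1B^s)$ with $\Phi_1\in(-1,1)$ fixed and $\Phi_1+\Theta_1=O(n^{-1/2})$. The corresponding local version of the nearly cancelling design of Galarza et al. (2026) has $k=0$ and $K=1$, so $G=0$. The transient then keeps the fitted roots away from the circle, in keeping with the inward bias that they report.

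## 6 Application: Models Fitted to White Noise

Let the true process be white noise with mode zero, and take $a=0$ and $t_0=p+Ps$. Galarza et al. (2026) also consider a *zero pre-sample* rule, which sets earlier observations as well as earlier innovations to zero. Here that rule amounts to conditioning on $\xi=0$. Every pair is then admissible, so Proposition 2 applies to both rules. Table 1 gives the results, up to events of probability zero.

**Table 1.** Growth of $\Lambda_n$ for white noise with mode zero.

| Fitted orders | Conditional start | Zero pre-sample |
|---|---|---|
| $(1,1)$ or $(0,0)\times(1,1)_s$ | bounded | $2\log\log n$ |
| $(1,1)\times(1,1)_{12}$ | $2\log\log n$ if $\lvert w_{13}\rvert<\lvert w_1\rvert$; otherwise bounded | $4\log\log n$ |
| $(2,2)$ | $2\log\log n$ if $\lvert w_2\rvert<\lvert w_1\rvert$; otherwise bounded | $2\log n$ |
| $(4,2)\times(1,0)_{10}$ | $2\log\log n$ if $\lvert w_{14}\rvert<\lvert w_{13}\rvert$; otherwise bounded | $2\log n$ |
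| $(4,4)$ | bounded, $2\log\log n$ or $2\log n$, each with positive probability | $4\log n$ |

The second and fourth rows have the orders of their Monte Carlo study and of their lynx model. In the second row, Proposition 1(b) leaves $(1,0)$ as the only possible nonzero pair. Condition (2) then asks for $w_{13}=\zeta w_1$ with $|\zeta|<1$, which has probability exactly $1/2$.

Consequently, the likelihood ratio test of white noise against this model has asymptotic size at least $1/2$ for every fixed critical value. The same lower bound holds for the probability that AIC prefers this model to white noise. In the last row, any criterion with a penalty of order $o(\log n)$, including that of Hannan and Quinn (1979), overfits with probability bounded away from zero.

Excluding a fixed number of initial residuals from $\ell_n$ does not change these rates. For bounded $c$ it alters $\ell_n$ uniformly by $O_P(1)$, and the argument in Appendix A that rules out large $|c|$ is unaffected.

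## 7 Conclusion

In an overfitted Modal SARIMA model satisfying (A1) and (A2), finitely many initial observations determine the growth of the conditional likelihood ratio and the asymptotic invertibility of the fit. Two starting rules that are equivalent in an identified model can give different rates, and a single rule can give different rates on different samples from the same process.

The results are asymptotic, and $\log\log n$ grows slowly, so the separation between the first two regimes may be modest in short series. We have not derived the limit law in the bounded regime, nor treated seasonal models with $p+q\ge s$.

## Appendix A Proofs

**Proof of Proposition 1.** Given the earlier innovations, $\xi$ is a unit triangular affine transform of the last $k+Ks$ innovations up to $t_0$. It therefore has a positive density.

For (a), let $E$ be the set of segments for which $(j,J)$ is admissible. It is semialgebraic by the Tarski–Seidenberg theorem. If $(j,J)$ is weakly admissible, shrink the reciprocal roots slightly and regenerate the last $j+Js$ entries from (2). This shows that the segment lies in the closure $\bar E$. A nonempty semialgebraic set satisfies $\dim(\bar E\setminus E)<\dim E$ (Bochnak, Coste and Roy, 1998, Proposition 2.8.13), so $\bar E\setminus E$ is a null set.

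For (b), $E$ is a polynomial image of the coefficients of $\pi_1,\Pi_1$ and the first $k+Ks-j-Js$ entries. It is null unless these number at least $k+Ks$.

For (c), the case $k=K=0$ is trivial. Otherwise, (2) fails at $t=t_0$ whenever $|\xi_{t_0}|$ exceeds $2^{k+K}$ times every other entry in modulus.

For (d), relabel the segment as $\xi_1,\dots,\xi_k$ and let $1\le j\le k/2$. Consider the unit vector with its one in position $k-j$. No pair $(j',0)$ with $j'>j$ is weakly admissible there, because (2) fails at $t=k-j$. By compactness the same holds nearby. For $(j,0)$, seek $\pi_1$ of degree at most $j$. At the unit vector, (2) is a linear system with identity matrix and solution $\pi_1=1$. Nearby it therefore has a stable solution. ∎

### Notation and auxiliary results

Until the proof of Proposition 4, we shift time so that $t_0$ becomes $0$ and condition on the past. Constants $C$ and $c_*>0$ may change from line to line. They may depend on the model and on the past, but not on $n$, on $\vartheta$, or on the quantities $r$ and $\kappa$ below. We take $n$ large, and write $\|y\|_L^2=\sum_{t=1}^L|y_t|^2$ and $\|y\|=\|y\|_n$. Sequences are identified with power series, and convolutions with $\bar\epsilon$ use only times $t\ge1$.

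We use two published inequalities.

* A martingale with increments bounded by $b$ reaches $x$, while its predictable variance is at most $v$, with probability at most $\exp\{-x^2/(2v+2bx)\}$ (Freedman, 1975).
* If independent variables have densities bounded by $C$, any linear combination with unit Euclidean coefficient norm has density at most $\sqrt2\,C$ (Rudelson and Vershynin, 2015, Theorem 1.2).

Choose $\delta_0\in(0,1/4)$ with $\mathrm E|\epsilon_1|^{2/(1-2\delta_0)}<\infty$. Truncating $\bar\epsilon_1,\dots,\bar\epsilon_n$ at $n^{1/2-\delta_0}$ changes none of them with probability tending to one, and changes their mean by $O(n^{-1/2-\delta_0})$. By Bernstein's inequality, with probability tending to one,

$$
\Big|\sum_{t\le n}b_t\bar\epsilon_t\Big|\le C\big(\|b\|\sqrt{\log n}+n^{1/2-\delta_0}\log n\big) \tag{A.1}
$$

simultaneously for any given $n^{O(1)}$ deterministic vectors with $|b_t|\le1$.

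For $u=(\Delta,\eta-\eta_0)$, put $f_u(y)=f_\eta(y+\Delta)$ and $\lambda(y;u)=\log\{f_u(y)/f(y)\}$. The score $\psi=f'/f$ is centred and sub-Gaussian under $f$. Let $I$ be its variance, and let $v=\operatorname{var}(\epsilon_1)$.

**Lemma 1.** *There is a function $V$ with $\mathrm Ee^{c_*V(\epsilon_1)}<\infty$ such that, with $m=(1+|u|+|u'|)^2|u-u'|$:*

*(a) $|\lambda(y;u)-\lambda(y;u')|\le V(y)\,m$;*

*(b) $|\mathrm E\lambda(\epsilon_1;u)-\mathrm E\lambda(\epsilon_1;u')|\le C(|u|+|u'|)\,m$;*

*(c) $\mathrm Ee^{\lambda(\epsilon_1;u)/2}\le\exp\{-c_*\min(1,|u|^2)\}$;*

*(d) for $\eta=\eta_0$, $|\mathrm E\lambda|\le C\Delta^2$. If also $|\Delta|\le1$, then $\lambda=\Delta\psi-I\Delta^2/2+\varrho$, where $|\varrho|\le C|\Delta|$ and $|\mathrm E\varrho|+\mathrm E\varrho^2\le C|\Delta|^3$.*

*Proof.* Differentiation gives (a), with $V(y)$ a multiple of $1+y^2$, $1+|y|$ and $\log(2+|y|)$ for SN, SL and St, respectively.

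For (b), we need $|\nabla\mathrm E\lambda|\le C|u|(1+|u|)^2$. For $|u|\ge1$ this follows from (a). For $|u|\le1$, use $\nabla\mathrm E\lambda=\int\nabla\lambda\,(f-f_u)$, the bound $|f-f_u|\le C|u|V\int_0^1f_{tu}\,dt$, and the uniform boundedness of $\int V^2f_{tu}$.

For (c), the family is identifiable from its mode and the shapes of its two halves. The affinity $\int\sqrt{f_uf}$ is continuous and tends to zero as $|\Delta|\to\infty$. This gives the bound away from $u=0$.

Near zero, the bound follows from Fatou's lemma if the scores are linearly independent. The $\nu$-score is the only unbounded St score. A relation among the other scores makes $\psi(y)\{b_1+b_2y1_{y>0}+b_3y1_{y<0}\}$ constant. For SN and St, letting $y\to0$ shows that the constant is zero, so all $b_i$ vanish. For SL, $\psi$ takes different nonzero constant values on the two half-lines, with the same conclusion.

For (d), write $\lambda=\int_0^\Delta\psi(\epsilon_1+x)\,dx$. The function $x\mapsto\mathrm E\psi(\epsilon_1+x)$ has a bounded Lipschitz derivative, equal to $-I$ at zero. Indeed, for SL this derivative is a multiple of $f(-x)$, while for SN and St the function $\psi'$ is bounded and is Lipschitz on each half-line. Finally, $\lambda-\Delta\psi$ is $O(\Delta^2)$ for SN and St. For SL it is $O(|\Delta|)$ and vanishes unless $|\epsilon_1|\le|\Delta|$. ∎

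The next lemma collects elementary inequalities of the type studied by Turán (1984).

**Lemma 2.** *Suppose that $\prod_{i=1}^D(1-\zeta_iB)y_t=0$ for $t>D$, with all $|\zeta_i|\le1$.*

*(a) $\|y\|_{L'}\le C(L'/L)^D\|y\|_L$ for $D\le L\le L'$.*

*(b) If $\|y\|_D$ is bounded, then $\|y\|\le C(1+S)^D$, where $S=\sum_{t\le n}\min(1,y_t^2)$.*

*(c) If all $|\zeta_i|\ge1-1/L$, with $L\ge2$, then $y_t^2\le CL^{-1}\|y\|_{t+DL}^2$ for $t\ge1$.*

*Proof.* For every integer $l\ge1$,

$$
\prod_i(1-\zeta_i^lB^l)y_t=0,\qquad t>Dl. \tag{A.2}
$$

Thus the $i$-th term along a progression of step $l$ is at most $Ci^{D-1}$ times the largest of its first $D$ terms. Taking $l=\lfloor L/D\rfloor$ and summing over progressions proves (a).

For (b), let $L=\lfloor DS\rfloor+1$. At most $S$ times have $|y_t|\ge1$. If $DL<t\le n$, some $l\le L$ therefore has $|y_{t-il}|<1$ for all $1\le i\le D$. Then $|y_t|\le2^D$ by (A.2), so these times contribute at most $4^DS$ to $\|y\|^2$. Part (a) bounds the earlier times.

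For (c) and $l\le L$, the coefficient of the oldest term in (A.2) has modulus at least $4^{-D}$. Hence $y_t^2\le C\sum_{i=1}^Dy_{t+il}^2$, and we average over $l$. ∎

Put $\Delta_t=e_t-\epsilon_t$, which is predictable, and $u_t=(\Delta_t,\eta-\eta_0)$. Define

$$
Z(\vartheta)=\sum_{t=1}^n\lambda(\epsilon_t;u_t).
$$

At $\vartheta_0$ the sequence $\Delta$ decays geometrically. Lemma 1(a) gives $Z(\vartheta_0)=O_P(1)$, and so $\Lambda_n=2\sup Z+O_P(1)$.

We may restrict $|c|$ to be at most a large constant $C_0$. With probability tending to one, $\sup_\alpha|\alpha(B)w_t|\le C$ at half of the times or more. For large $|c|$, the residual recursion then forces a fixed fraction of the residuals to exceed $c_*|c|$ in modulus. The densities $f_\eta$ are uniformly bounded and vanish uniformly at infinity, while $n^{-1}\sum\log f(\epsilon_t)$ converges. Hence $Z\le-n$ for all $|c|>C_0$, with probability tending to one.

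Let $x_t$ be the expectation of $\Delta_t$ given the past up to time zero. Then

$$
\Delta=h*\bar\epsilon+x,\qquad 1+h=\frac{\alpha\beta_0}{\alpha_0\beta}.
$$

We have $x_t=a-\epsilon_t$ for $t\le0$, and

$$
\beta(B)x_t=\mathrm E\{\alpha(B)w_t-\beta(B)\epsilon_t-c\},\qquad t\ge1. \tag{A.3}
$$

Applying $\alpha_0(B)$ makes the right side constant after a bounded time $D_0$. Thus $(x_t)_{t\ge1}$ is rational with denominator $(1-z)\alpha_0\beta$, and its numerator has bounded degree and bounded coefficients. After adding zero reciprocal roots, Lemma 2 applies to $h$, to $x$, and to their differences at two parameters, with a common order $D$.

Define a pseudometric by

$$
d(\vartheta,\vartheta')^2=n\|h-h'\|^2+\|x-x'\|^2+n|\eta-\eta'|^2 .
$$

Let $\mathcal B(r)$ be the set where $|c|\le C_0$ and $n\|h\|^2+\|x\|^2+n|\eta-\eta_0|^2\le r^2$. For $r=2,4,8,\dots$, put $\mathcal S_r=\mathcal B(r)\setminus\mathcal B(r/2)$, and let $\mathcal S_1=\mathcal B(1)$. By Lemma 2(a), nonempty shells have $r\le n^C$.

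The next lemma is where the starting segment enters the upper bound.

**Lemma 3.** *There is an integer $C_1$ with the following property. Let $r\ge1$ be an integer, let $\vartheta\in\mathcal B(r)$ and $L=C_1r^2$, and suppose $C_1L\le n$. Then the numbers $j$ and $J$ of reciprocal roots of $\theta$ and $\Theta$ with modulus at least $1-1/L$ form a weakly admissible pair.*

*Proof.* Otherwise there are counterexamples with $C_1\to\infty$ and a fixed pair $(j,J)$. Let $b(z)$ be the factor of $\beta$, of degree $j+Js$, formed from these roots. Pass to a subsequence along which $c$ and all polynomial factors converge, and mark limits by a superscript $\infty$. Each $x_t$ converges as well.

Since $r^2/n\to0$, every coefficient of $h$ tends to zero, so the limit satisfies (1). All roots of $b^\infty$ lie on the unit circle, whereas $\beta_0$ is stable. Therefore

$$
\beta^\infty(z)=b^\infty(z)\,\beta_0(z)\,\pi_1(z)\,\Pi_1(z^s),
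$$

with $\pi_1,\Pi_1$ semistable of degrees at most $k-j$ and $K-J$.

Put $y=(\beta/b)(B)x$. The sequence $\alpha_0(B)y$ has norm at most $Cr$ and is annihilated by $(1-B)b(B)$ after a bounded time. By Lemma 2(c), $|\alpha_0(B)y_t|^2\le Cr^2/L\to0$ for each sufficiently large fixed $t$. Since $\alpha_0$ is stable, $y^\infty$ decays geometrically.

By (1), the right side of (A.3) is constant in the limit. It equals $b^\infty(B)y_t^\infty$, so the constant is zero. Thus $(y_t^\infty)_{t>-j-Js}$ is a square-summable solution of a recurrence whose roots all have modulus one. It vanishes, by Lemma 2(c) with $L\to\infty$.

For $-j-Js<t\le0$ we have $y_t^\infty=-\pi_1(B)\Pi_1(B^s)\xi_t$. Hence $(j,J)$ is weakly admissible, a contradiction. ∎

From now on the segment is regular. With the maximum over admissible pairs, set

$$
N=\max\ n^{\lfloor j/2\rfloor+\lfloor J/2\rfloor}(\log n)^{(j\bmod2)+(J\bmod2)} .
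$$

In the three regimes of Proposition 2, $\log N$ equals $0$, $G\log\log n$ and $(A+o(1))\log n$, respectively.

**Lemma 4.** *$\mathcal B(r)$ is a union of at most $Cr^CN$ cells with the following property. For $0<\varepsilon\le\varepsilon'$, every subset of a cell with $d$-diameter at most $\varepsilon'$ is covered by $(C\varepsilon'/\varepsilon)^C$ sets of diameter at most $\varepsilon$.*

*Proof.* Let $\omega(\zeta)=1-|\zeta|+1/n$. The $\ell^1$ norm of the coefficients up to order $n$ satisfies

$$
\Big\|\frac{1-\zeta'z}{1-\zeta z}-1\Big\|_{\ell^1}\le\frac{2|\zeta-\zeta'|}{\omega(\zeta)}. \tag{A.4}
$$

Use discs whose radius is a small fixed multiple of $\omega$ at their centre. The closed unit disc is covered by $Cn$ of them, its real diameter by $C\log n$, and $\{|\zeta|\le1-1/L\}$ by $CL$.

A cell specifies a disc for each reciprocal root of $\theta$ and $\Theta$, with conjugate discs for conjugate roots. If $C_1^2r^2\le n$, Lemma 3 gives the stated count. Otherwise the trivial count $(Cn)^{q+Q}$ is at most $Cr^C$.

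Fix a moving-average polynomial $\beta_*$ from the cell. For two members of the cell, (A.4) shows that $T=\beta_*^2/(\beta\beta')$ has $\|T-1\|_{\ell^1}\le1/4$, provided the discs are small enough. Both $h-h'$ and $x-x'$ belong to $T\mathcal V$, where $\mathcal V$ is the linear space of rational functions with denominator $(1-z)\alpha_0\beta_*^2$, numerator of bounded degree, and zero constant term.

By Young's inequality, each difference lies within one third of its norm from $\mathcal V$. Orthogonal projection of $h$ and $x$ onto $\mathcal V$ therefore preserves $d$ up to a factor $2/3$. The covering bound follows by comparing volumes in a space of bounded dimension. ∎

For $|\zeta|\le1$, put $X_t^\zeta=\sum_{i=0}^{t-1}\zeta^i\bar\epsilon_{t-i}$ and $U_t^\zeta=\sum_{i=1}^tX^\zeta_{i-1}\bar\epsilon_i$. Multiplying the recursions for $X^\zeta$ and $X^{\zeta'}$ and summing gives

$$
(1-\zeta\zeta')\sum_{i=1}^tX_{i-1}^\zeta X_{i-1}^{\zeta'}=\sum_{i=1}^t\bar\epsilon_i^2+\zeta U_t^\zeta+\zeta'U_t^{\zeta'}-X_t^\zeta X_t^{\zeta'}. \tag{A.5}
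$$

**Lemma 5.** *There are events $\Omega=\Omega_n(\kappa)$, with $\liminf_n\mathrm P(\Omega)\to1$ as $\kappa\to\infty$, on which*

$$
\|(h-h')*\bar\epsilon\|^2\le\kappa\log(2rN)\,n\|h-h'\|^2
$$

*for all integers $r\ge1$ and all $\vartheta,\vartheta'\in\mathcal B(r)$. The same holds with $h'=0$.*

*Proof.* Write $y=h-h'$ with denominator $\alpha_0\beta\beta'=\prod_{i\le D}(1-\zeta_iz)$ and numerator of degree below $D$. Let $\rho=1-1/n$ and $b_i=\rho\zeta_i$. Expand $y(\rho z)$ in the orthonormal Takenaka–Malmquist basis

$$
\frac{\sqrt{1-|b_i|^2}}{1-b_iz}\prod_{l<i}\frac{z-\bar b_l}{1-b_lz},\qquad i\le D.
$$

The squared coefficients sum to $\sum_t\rho^{2t}y_t^2$, which is at most $C\|y\|^2$ by Lemma 2(a). Each Blaschke product is a contraction on initial segments of sequences. The weights $\rho^t$ are bounded below for $t\le n$, so

$$
\|y*\bar\epsilon\|^2\le Cn\|y\|^2\max_iW(\zeta_i),\qquad W(\zeta)=n^{-1}\omega(\zeta)\|X^\zeta\|^2 .
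$$

By (A.4), it suffices to bound $W$ at $O(L)$ equally spaced points of each circle $|\zeta|=1-1/L$, for dyadic $L\le n$.

Parseval's identity gives $W(\zeta)\le Cn^{-1}\sup_{|z|=1}|\sum_{t\le n}\bar\epsilon_tz^t|^2$ at these points. Applying (A.1) on a grid of $n^3$ frequencies yields $\sup_\zeta W=O_P(\log n)$.

Next, (A.5) with $\zeta'=\bar\zeta$ gives $W(\zeta)\le Cn^{-1}(\|\bar\epsilon\|^2+|U_n^\zeta|)$, and $\mathrm E|U_n^\zeta/n|^2\le CL/n$. These second moments have a bounded sum over all grid points with $L\le C\sqrt n$. They also have a bounded sum over the $2s$ points on each circle at which $\zeta^s$ is real. Hence $\sup W=O_P(1)$ on

$$
\{\omega(\zeta)\ge n^{-1/2}\}\cup\{\zeta^s\in\mathbb R\}.
$$

If $A=0$ and $r\le c_*n^{1/4}$, Lemma 3 places every $\zeta_i$ in this set. Indeed, $\theta$ and $\Theta$ then each have at most one root near the circle, and such a root must be real. In all other cases $\log(2rN)\ge c_*\log n$, and the first bound applies. ∎

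The upper bound now follows the entropy scheme for likelihood ratios of Wong and Shen (1995). The block argument in Lemma 7 is in the spirit of Simchowitz et al. (2018). We take $\kappa$ large and write $R=\kappa r\log(2N)$.

**Lemma 6.** *Each nonempty shell contains a deterministic set $\mathcal N_r$ of at most $NR^C$ points such that*

$$
\mathrm P\Big(\Omega,\ \sup_{\mathcal S_r}Z>\max_{\mathcal N_r}Z+1\Big)\le e^{-R}.
$$

*Proof.* Take $\vartheta,\vartheta'\in\mathcal B(r)$ at distance $d$. On $\Omega$, we have $\|u\|,\|u'\|\le CR^2$ and $\|u-u'\|\le CRd$. By Lemma 1(b), the predictable part of $Z(\vartheta)-Z(\vartheta')$ is at most $CR^7d$ in modulus.

By Lemma 1(a), the martingale increments are bounded by $\{V(\epsilon_t)+\mathrm EV\}m_t$, where $m_t$ is predictable and $\|m\|\le CR^5d$ on $\Omega$. Stop the martingale before this last bound fails. After division by a large multiple of $R^5d$, it has bounded exponential moments of both signs. Thus

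$$
\mathrm P\big(\Omega,\ |Z(\vartheta)-Z(\vartheta')|>CR^7d\,y\big)\le Ce^{-y},\qquad y\ge1. \tag{A.6}
$$

By Lemma 4, the shell splits into at most $NR^C$ pieces of diameter at most $R^{-10}$, each inside a cell. Form $\mathcal N_r$ from one point of each piece. Within a piece, chain through nets of mesh $2^{-i}R^{-10}$ and size at most $C2^{Ci}$. Apply (A.6) to the links at level $i$ with $y=C'(R+i)$.

Since $N\le e^R$, the total failure probability is at most $e^{-R}$ when $C'$ is large. Otherwise each chain contributes at most $CR^{-2}\le1$. The chains converge because $Z$ is continuous with respect to $d$. ∎

**Lemma 7.** *There are $c_1>0$ and $C_2$ such that, if $r\ge r_0=\{\kappa\log(2N)\}^{C_2}$ and $\vartheta\in\mathcal S_r$, then*

$$
\mathrm P\big(\Omega,\ Z(\vartheta)>-r^{c_1}\big)\le C\exp(-r^{c_1}).
$$

*Proof.* Let $S=\sum_t\min(1,|u_t|^2)$. By Lemma 1(c), $\mathrm E\exp(Z/2+c_*S)\le1$. It suffices to show that, for some $c_2>0$, we have $S\ge c_*r^{c_2}$ on $\Omega$ outside an event of probability $\exp(-c_*r^{c_2})$. We can then take $c_1<c_2$. Put $b=1/(8D)$ and distinguish three cases.

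*Case 1: $\sqrt n|\eta-\eta_0|\ge r/4$.* Here $S\ge\min(n,r^2/16)$, which suffices because $r\le n^C$.

*Case 2: $\sqrt n\|h\|\ge r^b$.* Take $L=\lceil nr^{-b'}\rceil$, with $0<b'\le b/(D+1)$ so small that $L\ge D$. Lemma 2(a) gives $\|h\|_L\ge c_*/\sqrt L$. Divide the sample into at least $c_*r^{b'}$ blocks of length $2L$.

For $t$ in the second half of a block, $\Delta_t$ is $\sum_{i\le L}h_i\bar\epsilon_{t-i}$ plus an independent term. Its density, given the past before the block, is therefore at most $C\sqrt L$. Hence $|\Delta_t|\le c_*/\sqrt L$ has conditional probability at most $1/4$ when $c_*$ is small.

By Markov's inequality, each block contributes at least a fixed positive amount to $S$ with conditional probability at least $1/2$. A binomial tail bound finishes this case.

*Case 3: neither of the above.* Then $\|x\|\ge r/4$, so $\sum_t\min(1,x_t^2)\ge c_*r^{1/D}$ by Lemma 2(b). On $\Omega$, for large $C_2$,

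$$
\|h*\bar\epsilon\|^2\le\kappa\log(2rN)\,r^{2b}\le r^{1/(2D)}.
$$

The claim follows from $\min(1,\Delta_t^2)\ge\frac12\min(1,x_t^2)-(\Delta_t-x_t)^2$. ∎

### Proofs of Propositions 2–4

**Proof of Proposition 2: upper bound.** Enlarge $C_2$ so that $r^{c_1}\ge2\log|\mathcal N_r|$ for $r\ge r_0$. Summing Lemmas 6 and 7 over dyadic $r$ gives

$$
\sup_{r\ge r_0}\ \sup_{\mathcal S_r}Z\le1-r_0^{c_1}, \tag{A.7}
$$

outside an event whose limiting upper probability tends to zero as $\kappa\to\infty$.

The nets with $r<r_0$ have at most $N\{\kappa\log(2N)\}^C$ points in total. At each point $\mathrm Ee^Z=1$, so $\mathrm P(Z>y)\le e^{-y}$. A union bound and Lemma 6 yield

$$
\sup Z\le\log N+C\log\log(3N)+O_P(1). \tag{A.8}
$$

This proves (a) and the upper bounds in (b) and (c).

**Proof of Proposition 2: lower bound.** Fix $\delta\in(0,\delta_0)$, on which constants may now depend. Choose an admissible pair $(j,J)$ attaining $G$ in case (b), or $A$ in case (c), with polynomials $\pi_1,\Pi_1$.

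*Step 1: families of filters.* We construct $m$ families of $M$ filters each, where $m=G$ in case (b) and $m=A$ in case (c). Each filter $\chi$ has unit $\ell^2$ norm. Below, $\rho=1-1/L$.

In case (b) we have $j,J\le1$. Use $j$ regular and $J$ seasonal families, with filters proportional to

$$
\frac{z}{1-\rho z}\qquad\text{and}\qquad\frac{z^s}{1+\rho z^s},
$$

respectively. Let $L$ run through a geometric grid in $[n^{1-2\delta},n^{1-\delta}]$ with ratio $(\log\log n)^4$. Then $\log M\sim\log\log n$.

In case (c), fix $L=n^{1-\delta}$. Use $\lfloor j/2\rfloor$ regular families with filters proportional to

$$
\frac{z}{1-2\rho z\cos\varphi+\rho^2z^2},
$$

and $\lfloor J/2\rfloor$ seasonal families with $z$ replaced by $z^s$. In each family, $\varphi$ runs through a grid of spacing $(\log n)^2/L$ in a short fixed closed subinterval of $(0,\pi)$. Then $\log M\sim(1-\delta)\log n$.

Choose these intervals so that, whenever one filter is taken from each family, all reciprocal roots of the denominators are a fixed distance apart. This separation is automatic in case (b).

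Partial fractions give $\chi(z)=\sum_lb_lz/(1-\zeta_lz)$ with $|b_l|\le CL^{-1/2}$. For two filters,

$$
\sum_{l,l'}\frac{|b_lb'_{l'}|}{|1-\zeta_l\zeta'_{l'}|}=\begin{cases}O(1),&\chi=\chi',\\ o(1/\log M),&\chi\ne\chi',\end{cases} \tag{A.9}
$$

uniformly. For distinct filters in one family, the sum is $O((\log\log n)^{-2})$ in case (b) and $O((\log n)^{-2})$ in case (c). Across families it is $O(n^{2\delta-1})$.

By (A.1), with probability tending to one, $\max_t|X_t^\zeta|\le C\sqrt L\log n$ for all roots in use. Freedman's inequality, applied with the truncated innovations, then gives $\max_t|U_t^\zeta|\le C\sqrt{nL}(\log n)^2=o(n)$ for all of them. The right side of (A.5) is therefore $tv+o_P(n)$, uniformly.

Put $y^\chi=\chi*\bar\epsilon$. Using (A.9), we obtain, uniformly over distinct filters,

$$
\max_t|y_t^\chi|=O_P(\log n),\qquad \|y^\chi\|^2=nv\{1+o_P(1)\},\qquad
\max_{t\le n}\Big|\sum_{i\le t}y_i^\chi y_i^{\chi'}\Big|=o_P\Big(\frac n{\log M}\Big). \tag{A.10}
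$$

*Step 2: each family contains a large score.* Let $S_\chi=(nvI)^{-1/2}\sum_t\psi(\epsilon_t)y_t^\chi$. We use a truncated second-moment argument.

By (A.10), there is a deterministic $\varepsilon_n\to0$ such that the predictable weights $a_t^\chi=y_t^\chi/\sqrt{nv(1+\varepsilon_n)}$ satisfy

$$
|a^\chi_t|\le n^{-1/3},\qquad 1-2\varepsilon_n\le\|a^\chi\|^2\le1,\qquad \Big|\sum_{i\le t}a_i^\chi a_i^{\chi'}\Big|\le\frac{\varepsilon_n}{\log M}
$$

with probability tending to one. Set all weights to zero from the first time at which one of the upper bounds would fail. With independent standard normal variables $\Gamma_\chi$, define

$$
S'_\chi=I^{-1/2}\sum_ta_t^\chi\psi(\epsilon_t)+(1-\|a^\chi\|^2)^{1/2}\,\Gamma_\chi .
$$

The added term is $o_P(\sqrt{\log M})$ uniformly. The cumulant generating function of $\psi/\sqrt I$ is $x^2/2+O(|x|^3)$ near zero. The associated exponential martingale therefore gives, uniformly for $\chi\ne\chi'$ and $|x|,|x'|\le3\sqrt{\log M}$,

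$$
\mathrm E\exp(xS'_\chi+x'S'_{\chi'})=\exp\{(x^2+x'^2)/2+o(1)\}. \tag{A.11}
$$

Take $x=(1-\delta)\sqrt{2\log M}$ and $Y_\chi=\exp(xS'_\chi-x^2/2)\,1\{|S'_\chi-x|\le\delta x\}$. By (A.11) and Chernoff's bound, $\mathrm EY_\chi\to1$. Moreover $\mathrm EY_\chi Y_{\chi'}\le1+o(1)$, and

$$
\mathrm EY_\chi^2\le\{1+o(1)\}M^{(1+2\delta)(1-\delta)^2}=o(M).
$$

The average of $Y_\chi$ over a family thus tends to one in probability, so some $Y_\chi$ is nonzero. Consequently, in each family,

$$
\max_\chi S_\chi\ge\{(1-\delta)^2-o_P(1)\}\sqrt{2\log M}. \tag{A.12}
$$

*Step 3: parameters with a short transient.* Put $\tau=\{2\log M/(nvI)\}^{1/2}$ and take one filter $\chi_i$ from each family. Let $b$ be the product of their denominators, and let $\tilde b=b\prod_i(1+\tau\chi_i)$. The polynomial $\tilde b$ has the same regular and seasonal degrees as $b$. It is stable because $\tau\sum_t|\chi_{i,t}|\le C\tau\sqrt L\to0$.

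Write $\varpi(z)=\pi_1(z)\Pi_1(z^s)$ and set

$$
\alpha=\alpha_0\varpi\tilde b,\qquad \beta=\beta_0\varpi b,\qquad \eta=\eta_0 .
$$

These polynomials lie in the fitted model. Choose $c$ so that

$$
\beta(B)\Delta_t=\{\beta_0\varpi(\tilde b-b)\}(B)\,\bar\epsilon_t,\qquad t\ge1, \tag{A.13}
$$

where the right side includes the pre-sample values of $\bar\epsilon$.

Let $x^\circ$ solve $(\beta_0\varpi)(B)x_t^\circ=0$ for $t\ge1$, with $x_t^\circ=a-\epsilon_t$ for $t\le0$. It decays geometrically and depends neither on $n$ nor on the filters. By (2), the same equation also holds for $-j-Js<t\le0$. Since $\deg b\le j+Js$, it follows that $\beta(B)x_t^\circ=0$ for every $t\ge1$. Hence

$$
\Delta=x^\circ+\Delta',\qquad \Delta'=\tau\sum_{i=1}^my^{\chi_i}+\Delta'',
$$

where the predictable remainder $\Delta''$ has two parts.

* The products of two or more filters contribute a norm of $O_P(\tau^2n^{1-\delta/2})$, by Young's inequality and (A.10).
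* The pre-sample values in (A.13) contribute a polynomial of bounded degree, with coefficients $O(\tau n^{\delta-1/2})$, divided by $\beta$. The roots of $b$ are separated, so $1/\beta$ has bounded coefficients. This part has norm $O(\tau n^\delta)$.

With probability tending to one, all $M^m$ choices therefore satisfy

$$
\|\Delta''\|+\max_t|\Delta'_t|\le Cn^{-\delta/3},\qquad I\|\Delta'\|^2=(2m+o(1))\log M,\qquad \sum_t|\Delta'_t|^3\le n^{-\delta/4}.
$$

*Step 4: the likelihood.* By Lemma 1(a), removing $x^\circ$ changes $Z$ by at most $C\sum_tV(\epsilon_t)|x_t^\circ|=O_P(1)$, uniformly in the choice of filters. Now apply Lemma 1(d) to $\Delta'$.

There are only polynomially many choices. The sum of the remainders is therefore uniformly $o_P(1)$, by Freedman's inequality. So is $\sum_t\psi(\epsilon_t)\Delta''_t$, because $\psi$ is sub-Gaussian. Thus, uniformly,

$$
Z=\sqrt{2\log M}\,\sum_{i=1}^mS_{\chi_i}-\{m+o_P(1)\}\log M .
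$$

By (A.12), $\sup Z\ge m\{2(1-\delta)^2-1-o_P(1)\}\log M$. Letting $\delta\downarrow0$ proves the lower bounds in (b) and (c). ∎

**Proof of Proposition 3.** If $G=0$, then $N=1$ and $r_0$ does not depend on $n$. We have $Z(\hat\vartheta_n)\ge Z(\vartheta_0)-1$, and $Z(\vartheta_0)=O_P(1)$. By (A.7), $\hat\vartheta_n$ lies in $\mathcal B(r)$ with limiting probability arbitrarily near one when the constant $r$ is large. Lemma 3 then bounds the reciprocal roots of $\theta$ and $\Theta$ by $1-1/(C_1r^2)$ in modulus.

If $G\ge1$, fix $\rho<1$ and restrict all reciprocal roots of $\beta$ to $|\zeta|\le\rho$. Lemma 3 was used only to locate these roots in Lemmas 4 and 5. On the restricted set those lemmas hold with $N=1$, so (A.8) gives $\sup Z=O_P(1)$ there. Since $Z(\hat\vartheta_n)\to\infty$ in probability, $\mathrm P(\hat\rho_n\le\rho)\to0$. ∎

**Proof of Proposition 4.** Return to the original time index. Let $\mathrm P_n$ and $\mathrm P_{0,n}$ be the joint laws of $(\epsilon_t)_{t\le0}$ and the observations, under the perturbed and unperturbed processes respectively. The pre-sample innovations have the same law in both.

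Write $\alpha_0/\beta_0=\sum_ib_iz^i$, whose coefficients decay geometrically. Under $\mathrm P_n$, the two one-step conditional densities are translates of one another by

$$
\sum_{i\ge1}g_{n,i}\bar\epsilon_{t-i}+\sum_{i\ge t}b_i\big(w_{t-i}-w^{(n)}_{t-i}\big).
$$

This shift has second moment $O(1/n)$, uniformly in $t$. By Lemma 1(d) and the chain rule, the Kullback–Leibler divergence of $\mathrm P_n$ from $\mathrm P_{0,n}$ is bounded. The data-processing inequality gives $\mathrm P_n(E)\log\{1/\mathrm P_{0,n}(E)\}\le C$ for every event $E$. Convergence and boundedness in probability therefore transfer from $\mathrm P_{0,n}$ to $\mathrm P_n$. ∎
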